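# Convergence of a Single Opinion is PSPACE-complete with Components of Size Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We study synchronous majority opinion diffusion on directed networks whose strongly connected components, other than single agents, come from a fixed finite list. We prove a decidable dichotomy. Either periods are bounded, and one can check in polynomial time whether a given agent's opinion converges, or periods can be exponential, and this problem is PSPACE-complete. With components of at most three agents, every period divides six. A four-agent component that always reaches consensus in isolation already gives hardness. So does every non-trivial component without reciprocal edges, except the directed triangle.

## Introduction

In many organisations, influence circulates inside small groups and travels between groups in one direction only. The groups are then the strongly connected components (SCCs) of the influence graph. It is tempting to analyse them one at a time.

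Chistikov, Lisowski, Paterson and Turrini (2020) proved that deciding convergence of majority opinion diffusion is PSPACE-complete. Their reduction places a whole computation inside one large SCC. They also observed that convergence is not compositional: two SCCs of three agents, each convergent from every labelling, can oscillate when joined by an edge.

We ask how far this failure goes. *Which components can be combined, in any number and along any acyclic pattern, while keeping the network predictable?*

With components of bounded size, it is easy to check whether everybody's opinion converges (Proposition 1). A negative answer says little, however, since it may be caused by two agents exchanging opinions forever. We therefore look at periods, at reachability, and at whether one particular agent makes up their mind.

**Our contribution.** Fix a finite list of permitted components, with single agents always permitted.

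1. Either every network enters a cycle of bounded length in linear time, or there are networks of $n$ agents with period $2^{\Omega(n)}$. Reachability and the convergence of a given agent are in P in the first case and PSPACE-complete in the second. An algorithm determines which case holds (Theorem 1).
2. The threshold lies between three and four agents. With components of size at most three, all periods divide six. A directed triangle with one extra agent attached by reciprocal edges gives the second case, although on its own it always reaches consensus in five steps (Theorem 2).
3. Among non-trivial components without reciprocal edges, of any size, only the directed triangle gives the first case (Theorem 3).

**Related literature.**

*Acyclic networks.* The closest work is by Rosenkrantz, Marathe, Ravi and Stearns (2021). For synchronous systems on DAGs, they show that reachability is PSPACE-complete in general and polynomial for monotone rules, which include majority. For majority, we extend their tractability result to components of size three and show that it stops there, unless P = PSPACE.

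*Structural parameters.* Eiben, Ganian, Hamm and Korchemna (2023) obtain exponential periods on directed paths and PSPACE-completeness at treewidth two, using non-monotone rules. Both they and Rosenkrantz et al. evaluate a quantified formula with a counter, and we adopt that plan. Our task is to obtain a counter from majority alone, using any finite list of components that permits unbounded periods.

*Dichotomies.* Kosub (2008) classifies the existence of fixed points by classes of local functions and minor-closed classes of graphs. Drobyshev and Bokov (2026) classify the existence of cycles of a fixed length by classes of local functions. We know of no earlier classification by permitted SCCs.

**Related computational models.** Undirected threshold networks have period at most two (Goles and Olivos 1980). Goles, Montealegre, Salo and Törmä (2016) use clocked nodes to prove PSPACE-hardness for them under block-sequential updates, and we also drive nodes by clocks. Disjoint directed cycles give superpolynomial periods, but need components of unbounded size (see Ríos-Wilson and Theyssier 2022). Viewing a component as an automaton whose input words permute sets of states is an idea from the cascade theory of Krohn and Rhodes (1965).

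**Paper structure.** After describing the model, we identify components that keep periods bounded. We then prove the dichotomy, apply it to specific components, and close with open questions.

## Opinion Diffusion

**Social networks.** A *network* is a finite directed graph without loops or parallel edges. An edge $u\to v$ makes $u$ an *influencer* of $v$. It is *reciprocal* if $v\to u$ is also an edge. A *labelling* gives each node an opinion in $\{0,1\}$. All graph cycles below are directed, and a *triangle* is a cycle of length three.

**The protocol.** At each step, all nodes that disagree with more than half of their influencers change their opinion. Equivalently, each node takes a majority vote among its influencers, adding its own vote when their number is even. This rule commutes with complementing all opinions.

Every run eventually enters a cycle of labellings, whose length is its *period*. The run *converges* if the period is $1$. An agent *settles* if its own opinion is eventually constant.

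**Definition 1 (Family).** A *family* $\mathcal F$ is a non-empty set of strongly connected networks, each with at least two nodes. An *$\mathcal F$-network* is a network in which every SCC is a single node or is isomorphic to a member of $\mathcal F$.

**Components under outside influence.** Outside influencers affect a node in two ways. Their number determines whether its own vote counts, and their opinions shift its threshold.

**Definition 2 (Unit, move, word).** A *unit* is a pair $(H,L)$, where $H$ is a member of $\mathcal F$ or a single node, and $L$ is a subset of its node set $V$. A node $v$ *hears* $u$ if $u\to v$ is an edge of $H$, or if $u=v\in L$. Put $A_{vu}=1$ if $v$ hears $u$ and $A_{vu}=0$ otherwise, and let $\deg(v)=\sum_u A_{vu}$.

A *move* is a map $x\mapsto x'$ on states in $\{0,1\}^V$ given by

$$x'_v=1\iff (Ax)_v\ge\theta_v,\qquad \theta_v\in\{0,\dots,\deg(v)+1\}.$$

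A *word* of length $\ell$ is a sequence of $\ell$ moves. It acts on states by composition.

In an $\mathcal F$-network, each SCC behaves as a unit, with $L$ the set of its nodes of even total in-degree. Its move at each time is determined by the current opinions in earlier SCCs.

**Definition 3 (Tame and wild).** An integer $p\ge1$ is *safe* for $\mathcal F$ if no word of length $p$, in any unit, has a cycle of two or more states. The family is *tame* if some integer is safe, and *wild* otherwise.

Moves are monotone for the coordinatewise order. We use two standard facts about this order.

* **(M1)** The states on a cycle of a monotone map $g$ form an antichain. Indeed, $x<g^k(x)$ would give a chain $x<g^k(x)\le g^{2k}(x)\le\cdots$ that never returns to $x$.
* **(M2)** Every Boolean function on an antichain extends to a monotone function. Accept $x$ when it is at least some accepted member of the antichain.

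If a word permutes an antichain, then each of its prefixes sends the members to pairwise incomparable states, because the rest of the word is monotone.

## Graph Restrictions

**Proposition 1.** *Suppose that the members of $\mathcal F$ have at most $\kappa$ nodes. Let $x(t)$ be a run of an $\mathcal F$-network with $n$ nodes.*

*(a) If $p$ is safe, then $x(t+p)=x(t)$ for all $t\ge 2^\kappa pn$.*

*(b) Whether or not $\mathcal F$ is tame, a convergent run is constant from time $2^\kappa n$.*

*Proof.* Take the SCCs in topological order. If the earlier ones are $p$-periodic from time $t_0$, the next one repeatedly applies a single word of length $p$. By time $t_0+2^\kappa p$ it has reached a cycle of that word. Under (a), this cycle is a fixed point, and induction completes the proof. For (b), use $p=1$: the cycle is a fixed point because the run converges. ∎

To find safe integers, we follow the difference between two runs. For $\delta,\delta'\in\{-1,0,1\}^V$, write $\delta\Rightarrow\delta'$ if every non-zero entry $\delta'_v$ equals the sign of $(A\delta)_v$. A sequence of such steps is a *walk*. The negative of a walk is again a walk.

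**Lemma 1.** *Some move sends $x$ to $x'$ and $y$ to $y'$ if and only if $x-y\Rightarrow x'-y'$.*

*Proof.* If a move gives $x'_v=1$ and $y'_v=0$, then $(Ax)_v\ge\theta_v>(Ay)_v$. The opposite sign is symmetric. Conversely, choose $\theta_v=0$ if $x'_v=y'_v=1$, and $\theta_v=\deg(v)+1$ if $x'_v=y'_v=0$. Otherwise choose $\theta_v=\max\{(Ax)_v,(Ay)_v\}$. ∎

**Proposition 2.** *The integer $6$ is safe for the family of all strongly connected networks on two or three nodes. If the directed triangle is omitted, then $2$ is safe.*

*Proof.* Consider a word of even length $p$, with $p=6$ for the directed triangle. Suppose it has a cycle $z_0,\dots,z_{r-1}$ with $r\ge2$. By (M1), the unit is not a single node.

Apply the word repeatedly to $z_1$ and to $z_0$, and let $\delta(t)$ be the difference after $t$ moves. This is a periodic walk. By incomparability, each $\delta(t)$ is *mixed*: it has entries of both signs. Also $\sum_{k=0}^{r-1}\delta(kp)=0$, since the sum telescopes. For a contradiction, it suffices to find a node $v$ for which $\delta_v(kp)$ is non-zero and independent of $k$.

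*Cliques.* Let $\sigma=\sum_v\delta_v(t)$. Each $(A\delta(t))_v$ equals $\sigma$ or $\sigma-\delta_v(t)$. As $\delta(t+1)$ is mixed, $\sigma=0$. Hence $\delta_v(t+1)\in\{0,-\delta_v(t)\}$, and periodicity gives $\delta(t+1)=-\delta(t)$.

*Other networks with a reciprocal edge.* There are three: the reciprocal path, the triangle with one edge added, and the three-node clique with one edge removed. In each we can name the nodes so that the only influencer of $a$ is $b$, and the influencers of $b$ are $a$ and $c$. Write $\delta=(\alpha,\beta,\gamma)$.

If $\beta(t)=0$, then $\alpha(t)=-\gamma(t)\ne0$, so $\beta(t+1)=0$. By periodicity $\beta$ is always zero. Then $\alpha$ never vanishes and $\alpha(t+1)\in\{0,\alpha(t)\}$, so $\alpha$ is a non-zero constant.

Otherwise $\beta$ never vanishes, and we claim that it alternates. Suppose, up to sign, that $\beta(t)=\beta(t+1)=1$. Since $\alpha(t)+\gamma(t)\le0$, we have $b\in L$. Since $(A\delta(t))_a\ge0$, the mixed vector $\delta(t+1)$ is $(0,1,-1)$ or $(1,1,-1)$. The first forces $\beta(t+2)=0$. The second gives $A\delta(t+1)\ge0$, because $c$ hears $a$ or $b$. Both are impossible.

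*The triangle $a\to b\to c\to a$.* If $L=\varnothing$, entries rotate or vanish, so periodicity gives $\delta(t+3)=\delta(t)$. The table gives the signs of $A\delta$ for the other choices of $L$ up to rotation, and for all mixed $\delta$ up to sign.

| Row | $\delta$ | $L=\{a\}$ | $L=\{a,b\}$ | $L=\{a,b,c\}$ |
|---|---|---|---|---|
| 1 | $(+,-,0)$ | $(+,+,-)$ | $(+,0,-)$ | $(+,0,-)$ |
| 2 | $(+,0,-)$ | $(0,+,0)$ | $(0,+,0)$ | $(0,+,-)$ |
| 3 | $(0,+,-)$ | $(-,0,+)$ | $(-,+,+)$ | $(-,+,0)$ |
| 4 | $(+,+,-)$ | $(0,+,+)$ | $(0,+,+)$ | $(0,+,0)$ |
| 5 | $(+,-,+)$ | $(+,+,-)$ | $(+,0,-)$ | $(+,0,0)$ |
| 6 | $(-,+,+)$ | $(0,-,+)$ | $(0,0,+)$ | $(0,0,+)$ |

A row can be excluded from the walk once all its mixed successors have been excluded. For $L=\{a\}$, this excludes rows $2,4,3,1,5,6$ in that order. For $L=\{a,b\}$, it excludes rows $2,4,6,1,5,3$. For $L=\{a,b,c\}$, only the first three rows remain, and they give $\delta(t+3)=-\delta(t)$. ∎

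In particular, networks built from the three-agent component of Chistikov et al. have period at most two. The energy argument of Goles and Olivos (1980) gives tame components of every size. We recall it in our setting.

**Proposition 3.** *If all edges of all members of $\mathcal F$ are reciprocal, then $2$ is safe.*

*Proof.* Let $x(t)$ be a periodic run of a unit under thresholds with $\theta(t+2)=\theta(t)$. Over an even period,

$$\sum_t\sum_v\bigl(x_v(t+1)-x_v(t-1)\bigr)\bigl((Ax(t))_v-\theta_v(t)+\tfrac12\bigr)=0,$$

because $A$ is symmetric and $\theta$ is $2$-periodic. Each summand is non-negative, and is positive if $x_v(t+1)\ne x_v(t-1)$. ∎

## The Complexity of Checking Individual Convergence

We consider three problems. The last two are single-agent versions of those of Chistikov et al.

> **Reachability**
> *Input:* A network and labellings $f,g$.
> *Output:* Does the run from $f$ contain $g$?

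> **Agent Convergence**
> *Input:* A network, a labelling $f$ and an agent $v$.
> *Output:* Does $v$ settle in the run from $f$?

> **Agent Guarantee**
> *Input:* A network and an agent $v$.
> *Output:* Is there a labelling from which $v$ does not settle?

**Theorem 1.** *Let $\mathcal F$ be a fixed finite family with maximum in-degree $\Delta$, and restrict the problems to $\mathcal F$-networks.*

*(a) If $\mathcal F$ is tame, there is a constant $p$ such that every run on $n$ nodes enters a cycle of length dividing $p$ within $O(n)$ steps. Reachability and Agent Convergence are in P, and Agent Guarantee is NP-complete.*

*(b) If $\mathcal F$ is wild, there are runs on $n$ nodes with period $2^{\Omega(n)}$, and all three problems are PSPACE-complete. This holds even with in-degrees at most $2\Delta+2$.*

*(c) It is decidable whether a given finite family is tame.*

The *paw* is the triangle $a\to b\to c\to a$ together with a node $z$ and the edges $a\to z$ and $z\to a$.

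**Theorem 2.** *If every SCC of a network has at most three nodes, then every period divides $6$, and the family of these components is tame. The family consisting of the paw alone is wild, although the isolated paw reaches consensus within five steps from every labelling.*

**Theorem 3.** *Let $H$ be a strongly connected network with at least two nodes and no reciprocal edges. Then $\{H\}$ is tame if and only if $H$ is the directed triangle.*

All three problems belong to PSPACE: a run can be simulated for $2^{n+1}$ steps, and all labellings can be enumerated, in polynomial space.

### Ingredients for the hardness proofs

Throughout, $\mathcal F$ is finite. We first introduce a model in which timing is easier to manage. We then show that every wild family has a component that can store and increment a digit.

**Cascades.** A *cascade* is a list of units and binary AND and OR gates. Its *signals* are the constants $0$ and $1$, the gate outputs, and the values of the nodes of its units. Gates read earlier signals and act instantaneously.

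Each node $v$ of a unit has $\deg(v)+1$ *handles*, each of which reads a signal preceding that unit. At every step, $\theta_v$ is the number of these handles with value $0$. A state of the cascade consists of the states of its units. The map that updates this state is monotone.

A *register* $R$ is a single-node unit that hears itself. It takes the majority of its own value and its two handles. It can implement any update $R'=G(R,\cdot)$ that is monotone in $R$ and in earlier signals, by using the handles $G(0,\cdot)$ and $G(1,\cdot)$.

**Lemma 2.** *Given a cascade with a distinguished signal $\mathrm{out}$, we can construct in polynomial time an $\mathcal F$-network with in-degrees at most $2\Delta+2$ and an agent $v^*$. Given also a cascade state $s$, we can compute in polynomial time a labelling $f_s$. These have the following properties.*

*(a) From $f_s$, the opinions of $v^*$ are the values of $\mathrm{out}$ in the run from $s$. If $s$ lies on a cycle of length $T$, so does $f_s$.*

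*(b) If $\mathrm{out}$ is eventually constant from every state, then $v^*$ settles from every labelling.*

*Proof.* Following the base pair of Chistikov et al., represent $1$ and $0$ by two sources $\top$ and $\bot$. Write AND and OR as $\mathrm{maj}(\cdot,\cdot,0)$ and $\mathrm{maj}(\cdot,\cdot,1)$. Append a last gate $\mathrm{maj}(\mathrm{out},1,0)$, which will be $v^*$. Number the gates and units $1,\dots,S$, and give the constants position $0$.

Each gate becomes a node, and each unit $(H,L)$ becomes a copy of $H$. A connection from position $i$ to position $j$ becomes a path whose inner nodes have one influencer each. There are $2(j-i)-1$ inner nodes if $j$ is a gate, and $2(j-i)$ if it is a unit. Paths from the same signal share one chain of inner nodes, except that the last inner node of each path is private.

The only non-trivial SCCs are copies of members of $\mathcal F$, and the degree bound holds. A node $v$ of a unit has even in-degree exactly when $v\in L$. It therefore takes the majority of $2\deg(v)+1$ votes, those that it hears and those of its handles. This is the required threshold rule.

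For (a), give each node at position $j$ its value at cascade time $2(S-j)$. Give an inner node at distance $k$ from a signal at position $i$ that signal's value at time $2(S-i)-k$. These times lie between $0$ and $2S$, so the labelling $f_s$ can be computed by simulation. One network step advances every one of these times by one. If $s$ is periodic, every node repeats a shifted cascade signal and every unit is represented, so the two periods agree.

For (b), take any labelling. If $\top$ and $\bot$ agree, then two of the three influencers of $v^*$ eventually hold their opinion forever. Otherwise, after complementing all opinions if necessary, $\top=1$ and $\bot=0$. Reading position $j$ at network time $t+2j$, for $t\ge0$, now gives a run of the cascade. ∎

**Clocks and gears.** Call an integer $p$ *attainable* if some cascade has a cycle of $p$ states. Clearly $1$ is attainable.

**Lemma 3.** *If $p$ is attainable and a word of length $p$ has a cycle of length $r$, then $pr$ is attainable. In particular, the length of any induced cycle in a member of $\mathcal F$ is attainable.*

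*Proof.* Let $\omega_0,\dots,\omega_{p-1}$ be a cycle of a cascade. Append the unit of the word. By (M1) and (M2), its handles can be chosen so that it makes the $(j+1)$-st move of the word when the earlier units are in state $\omega_j$. If $z$ lies on the word's cycle, then $(\omega_0,z)$ lies on a cycle of length $pr$.

For an induced cycle, take $L=\varnothing$, with threshold $1$ on the cycle and $\deg(v)+1$ at every other node $v$. This word of length one carries a single $1$ around the cycle. ∎

**Definition 4 (Gear).** A *gear of length $\ell$* consists of a unit, distinct states $z_0,\dots,z_{r-1}$ with $r\ge2$, and two words of length $\ell$ such that, for all $k$,

$$\mathrm{hold}(z_k)=z_k,\qquad \mathrm{step}(z_k)=z_{k+1\bmod r}.$$

**Lemma 4.** *From $\mathcal F$ one can compute either a safe integer or a gear of attainable length.*

*Proof.* Put $p_0=1$. Given an attainable $p_i$, examine the finitely many words of that length. If $p_i$ is safe, stop. Otherwise choose a word $w_i$ with a cycle of length $r_i\ge2$. Record the unit and the ordered list of states on this cycle. Put $p_{i+1}=p_ir_i$, which is attainable by Lemma 3.

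There are finitely many possible records. So, unless the process stops, two rounds $i<j$ produce the same record. Since $r_i$ divides $p_j/p_i$, the words $\mathrm{hold}=w_i^{\,p_j/p_i}$ and $\mathrm{step}=w_j$ form a gear of length $p_j$. ∎

**The counter.** Fix a gear of attainable length $\ell$, and a cascade, the *clock*, with a cycle $\omega_0,\dots,\omega_{\ell-1}$. Both have constant size. Write $\mathrm{hold}_j$ and $\mathrm{step}_j$ for the prefixes of length $j$. The $2\ell r$ tuples

$$(\omega_j,1,0,\mathrm{step}_j(z_k)),\qquad(\omega_j,0,1,\mathrm{hold}_j(z_k))\qquad(0\le j<\ell,\ 0\le k<r)$$

are pairwise incomparable. Let $Y$ be this antichain. Each of its members determines a *phase* $j$ and a *digit* $k$.

Append $m$ stages to the clock. Stage $i$ contains a copy of the gear's unit, with state $x_i$, and receives two carry signals $s_i,\bar s_i$, where $(s_1,\bar s_1)=(1,0)$. Put

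$$y_i=(\text{clock state},\,s_i,\,\bar s_i,\,x_i).$$

In clock state $\omega_j$, the unit makes move $j+1$ of $\mathrm{step}$ if $(s_i,\bar s_i)=(1,0)$, and move $j+1$ of $\mathrm{hold}$ if $(s_i,\bar s_i)=(0,1)$. By (M2), this can be arranged with handles depending only on the clock and the carry signals.

When $y_i\in Y$ has phase $j$ and digit $k_i$, the stage outputs

$$s_{i+1}=s_i\wedge[k_i=r-1],\qquad X_i=[k_i\ne0],\qquad e_i=s_{i+1}\wedge[j=\ell-1],$$

together with their complements $\bar s_{i+1},\bar X_i,\bar e_i$. Square brackets denote truth values. The first stage also outputs $e_0=[j=\ell-1]$ and its complement $\bar e_0$. By (M2), all these outputs are computed by monotone circuits of constant size in $y_i$. Outside $Y$, a barred signal need not be the complement of its partner.

Call a state of this cascade *valid* if $y_i\in Y$ for all $i$. Valid states correspond bijectively to tuples $(j,k_1,\dots,k_m)$, and thus to *readings*

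$$\tau=j+\ell\sum_{i=1}^m k_ir^{i-1}.$$

**Lemma 5.** *A valid state is followed by the valid state whose reading is larger by one modulo $T=\ell r^m$. Consequently, a finite family is wild if and only if it has a gear of attainable length, and it then admits periods $2^{\Omega(n)}$.*

*Proof.* If $j<\ell-1$, each unit advances by one move within its word. By induction on $i$, the carries and digits stay the same. If $j=\ell-1$, unit $i$ completes its word and arrives at $z_{k_i+s_i\bmod r}$. The resulting state is valid, again by induction on $i$. Since $s_i=1$ exactly when all lower digits equal $r-1$, this is addition of one.

Apply Lemma 2 to the counter, with a signal of the last stage as $\mathrm{out}$. Each stage has constant size and reads only itself, the preceding stage, the clock and the constants. So only a constant number of chains are long, and these have length $O(m)$. The network has $O(m)$ nodes and a run of period $\ell r^m$. Adding isolated nodes gives the bound for all large $n$.

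By Proposition 1, a family with such a gear is therefore wild. The converse follows from Lemma 4. ∎

**The evaluator.** Let $\Phi=Q_mX_m\cdots Q_1X_1\,\varphi$ be a quantified Boolean formula, with $\varphi$ in conjunctive normal form. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer 1973).

Compute $g_0=\varphi$ by a monotone circuit in the signals $X_i,\bar X_i$. For $i=1,\dots,m$, append a register $R_i$ and a signal $g_i$ as follows.

| $Q_i$ | Signal $g_i$ | Next value of $R_i$ | Neutral value |
|---|---|---|---|
| $\exists$ | $R_i\vee(e_{i-1}\wedge g_{i-1})$ | $g_i\wedge\bar e_i$ | $0$ |
| $\forall$ | $R_i\wedge(\bar e_{i-1}\vee g_{i-1})$ | $g_i\vee e_i$ | $1$ |

The *start state* has reading $0$ and all registers neutral.

**Lemma 6.** *Every run with a valid counter reaches the start state, which lies on a cycle of length $T$. On that cycle, $e_m\wedge g_m$ equals $1$ exactly once if $\Phi$ is true, and never if $\Phi$ is false.*

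*Proof.* We have $e_i=1$ exactly when $\tau\equiv-1\pmod{\ell r^i}$. At reading $T-1$ every $e_i$ equals $1$, so the next state is the start state. This proves the first assertion.

We claim that, on this cycle, whenever $e_i=1$ the signal $g_i$ is the value of $Q_iX_i\cdots Q_1X_1\,\varphi$ at the current $X_{i+1},\dots,X_m$. This is clear for $i=0$.

For $i\ge1$, divide the cycle into blocks of $\ell r^i$ steps. In each block the higher digits are fixed and $R_i$ starts neutral. The signal $e_{i-1}$ equals $1$ once for each value of $k_i$, the last time being the end of the block. Both values of $X_i$ occur at these times. At the end of the block, $g_i$ is the disjunction or conjunction of the corresponding values of $g_{i-1}$, according to $Q_i$. The claim follows by induction, and $i=m$ gives the lemma. ∎

**Fuses.** An arbitrary initial state may be invalid. Chistikov et al. deal with this using a fuse line and an alarm that feeds back into the network. We use the same idea of recording a fault permanently, but without feedback, which would merge our components. Define

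$$U=\bigwedge_i[\,y_i\ge y\text{ for some }y\in Y\,],\qquad D=\bigvee_i[\,y_i\le y\text{ for no }y\in Y\,].$$

Both have monotone circuits of size $O(m)$. Since $Y$ is an antichain, the counter is valid exactly when $U=1$ and $D=0$. Append two registers and an output:

$$F_1'=F_1\wedge U,\qquad F_0'=F_0\vee D,\qquad \mathrm{out}=(e_m\wedge g_m\wedge F_1)\vee F_0.$$

**Finding gears.** To apply the dichotomy to specific components, we use the following test.

**Lemma 7.** *Suppose that $\ell$ is attainable and that, in some unit, a vector $\delta\ne0$ has walks of length $\ell$ to both $\delta$ and $-\delta$. Then $\mathcal F$ is wild.*

*Proof.* Write each vector on the walks as the difference of its positive and negative parts. Lemma 1 gives one word that fixes the two parts of $\delta$ and another that exchanges them. This is a gear, so Lemma 5 applies. ∎

Write $(u,v)$ for the vector with $+1$ at $u$, $-1$ at $v$ and zeros elsewhere. Then

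$$(u,v)\Rightarrow(u',v')\iff u'\text{ hears }u\text{ but not }v,\text{ and }v'\text{ hears }v\text{ but not }u.$$

If $L=V$ and $u,v$ are non-adjacent, the pair can *wait*: $(u,v)\Rightarrow(u,v)$. For such a pair, Lemma 7 only needs a walk to $(v,u)$ of length at most some attainable integer.

If a member of $\mathcal F$ has an induced triangle $a\to b\to c\to a$, then **6 is attainable**. Indeed, $3$ is attainable by Lemma 3. With $L=V$, the walk

$$(a,b)\Rightarrow(a,c)\Rightarrow(b,c)\Rightarrow(b,a)$$

gives a word of length $3$ with a cycle of length $2$, and Lemma 3 applies again.

### Hardness proofs

**Proof of Theorem 1.** Part (c) follows from Lemmas 4 and 5.

For (b), Lemma 5 gives the periods. Given $\Phi$, build the counter, evaluator and fuses. Let $s$ be the start state, extended by $F_1=1$ and $F_0=0$. It lies on a cycle of length $T\ge2$.

If $\Phi$ is true, then $\mathrm{out}$ equals $1$ exactly once on this cycle, so it is not eventually constant.

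If $\Phi$ is false, then $\mathrm{out}$ is always $0$ from $s$. Moreover, from every initial state we eventually have $\mathrm{out}=F_0$ forever. For a valid counter, this follows from Lemma 6. For an invalid one, either $F_1=0$ or $F_0=1$ holds permanently from time $1$. Since $F_0$ never decreases, $\mathrm{out}$ is eventually constant.

Apply Lemma 2. If $\Phi$ is true, $v^*$ does not settle from $f_s$. If $\Phi$ is false, it settles from every labelling. As PSPACE is closed under complement, Agent Convergence and Agent Guarantee are both PSPACE-hard.

For Reachability, add a node whose influencers are $v^*$ and $\top$. As $\top=1$ in $f_s$, this node records whether $v^*$ has ever held opinion $1$. Since $f_s$ is periodic, the extended labelling $(f_s,1)$ is reachable from $(f_s,0)$ exactly when $\Phi$ is true.

For (a), Proposition 1 gives the bound on runs, and simulation gives membership in P and NP. For NP-hardness, take a CNF formula $\varphi$. A shortest cycle in a member of $\mathcal F$ is induced, so the proof of Lemma 3 supplies a node $u$ that can oscillate. Add registers $X_i,\bar X_i$ that keep their initial values, and put

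$$\mathrm{out}=\bigl(u\wedge\varphi(X,\bar X)\bigr)\vee\bigvee_i(X_i\wedge\bar X_i).$$

This signal can oscillate exactly when some register values make $\varphi(X,\bar X)$ true with no pair equal to $(1,1)$. By monotonicity in the literals, that is equivalent to satisfiability. Lemma 2 completes the reduction. ∎

**Proof of Theorem 2.** The first assertion follows from Propositions 1 and 2. Period $6$ occurs in the disjoint union of a triangle and a cycle of length two.

In the isolated paw, let $\alpha_t$ be the opinion of $a$ at time $t$. For $t\ge2$ we have $\alpha_{t+1}=\mathrm{maj}(\alpha_t,\alpha_{t-1},\alpha_{t-2})$. At least one of $\alpha_1,\alpha_2$ equals $\alpha_3$, so $\alpha_t=\alpha_3$ for all $t\ge3$. All four agents hold this opinion from time $5$.

The paw has an induced triangle, so $6$ is attainable. With $L=\varnothing$, it has the walks

$$(a,z)\Rightarrow(z,a),\qquad(a,z)\Rightarrow(b,a)\Rightarrow(c,b)\Rightarrow(a,c)\Rightarrow(z,a).$$

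Six exchanges of the first kind return to $(a,z)$. The second walk followed by two such exchanges also takes six steps, and ends at $(z,a)$. Lemma 7 applies. ∎

**Proof of Theorem 3.** The triangle is tame by Proposition 2. Every other $H$ has at least four nodes. We verify the hypothesis of Lemma 7 in five cases, assuming in each that the earlier ones do not apply. Unless stated otherwise, $L=V$.

*Case 1: there is an induced cycle of length $k\ge4$.* Then $k$ is attainable. Number the nodes along the cycle modulo $k$. The pair $(0,2)$ can wait, and it is exchanged in $k-2$ steps by

$$(0,2)\Rightarrow(1,3)\Rightarrow(2,4)\Rightarrow\cdots\Rightarrow(2,k).$$

In the remaining cases a shortest cycle, being induced, is a triangle. Hence $6$ is attainable.

*Case 2: there is a cycle $0\to1\to2\to3\to0$.* As no edge is reciprocal, $(0,2)\Rightarrow(1,3)\Rightarrow(2,0)$ is a walk for every $L$. Three repetitions exchange the pair in six steps.

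If $0$ and $2$ are non-adjacent, the pair can also wait. Otherwise they lie on a triangle. With $L=\varnothing$, both entries can rotate around that triangle and return after three steps, and hence after six.

*Case 3: two triangles share an edge.* Let them be $a\to b\to d\to a$ and $a\to c\to d\to a$. An edge between $b$ and $c$ would give Case 2. Take $L=\{d\}$. For vectors supported on $(a,b,c,d)$, these four entries of $A\delta$ are

$$(\delta_d,\ \delta_a,\ \delta_a,\ \delta_b+\delta_c+\delta_d).$$

For $\delta=(-,0,0,+)$ we obtain

$$\delta\Rightarrow(0,-,-,+)\Rightarrow-\delta,\qquad \delta\Rightarrow(+,-,-,0)\Rightarrow(0,+,+,-)\Rightarrow\delta.$$

Three repetitions of the first walk, and two of the second, have length six.

*Case 4: two triangles share exactly one node.* Let them be $o\to a\to b\to o$ and $o\to c\to d\to o$. An edge between $a$ and $c$, or between $b$ and $d$, would give Case 2. Either of $a\to d$ and $c\to b$ would give Case 3. The edges $d\to a$ and $b\to c$ together would give Case 2.

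By symmetry, we may therefore assume that $a$ and $d$ are non-adjacent. This pair can wait, and it is exchanged in six steps by

$$(a,d)\Rightarrow(b,o)\Rightarrow(b,a)\Rightarrow(o,a)\Rightarrow(c,b)\Rightarrow(d,o)\Rightarrow(d,a).$$

These steps are valid whether or not $b\to c$ is present.

*Case 5: the triangles are pairwise disjoint.* Some edge leaves a triangle. A cycle through that edge is not a triangle and does not have length four. Take a shortest cycle of length $k\ge5$, numbered modulo $k$.

Each chord closes a shorter cycle, which must be a triangle. So every chord has the form $v+2\to v$, and these triangles are disjoint. There is at least one chord, since Case 1 does not apply. Among the nodes of the cycle, $v$ hears only $v-1$, $v$ and possibly $v+2$.

Suppose first that $k\le7$. After a rotation, the chords are $2\to0$ and, possibly when $k\ge6$, also $5\to3$. The pair $(1,4)$ can wait, and it is exchanged in $k-1\le6$ steps by

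$$(1,4)\Rightarrow(2,4)\Rightarrow(3,4)\Rightarrow(3,5)\Rightarrow(4,6)\Rightarrow\cdots\Rightarrow(4,k+1).$$

Now let $k\ge8$. When the two entries of a pair are at distance at least four in both directions along the cycle, each can independently stay or advance by one. Start from $(0,\lfloor k/2\rfloor)$ and advance both entries $\lfloor k/2\rfloor$ times. If $k$ is odd, advance the second once more. This exchanges a pair that can wait in at most $k$ steps. It remains to show that $6q$ is attainable, where $q=\lceil k/6\rceil$.

Mark $6q-k\le5$ of the nodes $0,1,3,4,6$. No three cyclically consecutive nodes are marked. Let $j(t)$, for $t\in\mathbb Z$, travel around the cycle, spending two steps at each marked node and one at each other node. Its period is $6q$.

At step $t$, call a node *open* if it equals $j(t')$ for some $t'\equiv t+1\pmod6$. Give open nodes threshold $1$, and every other node $v$ threshold $\deg(v)+1$. These moves repeat with period six. Whether a node is open can be read from any one of its visits, since a lap takes $6q$ steps.

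Suppose that $j(t)$ is the only node with value $1$. The only cycle nodes that can hear it are $j(t)$, $j(t)+1$ and $j(t)-2$.

* The current visit to $j(t)$ and the next visit to $j(t)+1$ lie within two steps of time $t+1$. So either node is open exactly when it equals $j(t+1)$.
* Every time $t'$ in the last visit to $j(t)-2$ satisfies $3\le t+1-t'\le5$, because three consecutive visits last at most five steps in total. So this node is not open.

The single $1$ therefore follows $j(t)$. The nodes $j(0),j(6),\dots,j(6q-6)$ are distinct, so our word of length six has a cycle of length $q$. By Lemma 3, $6q$ is attainable. ∎

## Conclusions

For a fixed finite list of components, majority diffusion has no intermediate regime: once periods are unbounded, they can be exponential, and the convergence of a single opinion is PSPACE-complete. Components of four agents suffice, even though convergence of the whole network can then be decided by simulating linearly many steps.

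Tameness depends on the whole family. The directed triangle and the hexagon with reciprocal edges are each tame, by Propositions 2 and 3. Together they are wild: the triangle makes $3$ attainable, and an antipodal pair on the hexagon can either wait or be exchanged in three steps.

Three questions remain open. First, every tame family found here has periods dividing six, and we do not know whether this is always so. Second, Lemma 4 decides tameness by exhaustive search, and we have no structural description for general components that mix reciprocal and one-way edges. Third, an infinite family inherits hardness from any wild finite subfamily, but our dichotomy does not cover infinite families whose finite subfamilies are all tame.
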